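# Frozen Columns Destroy the Local Convergence of Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-Newton methods learn a Jacobian online by fitting each new secant pair exactly. The column-updating method and its inverse version do so while freezing all columns but one. Their local convergence has been known with restarts and in dimension two, while the general case has remained open. We show that neither method is locally convergent in any dimension $n\ge3$, even for gradients of smooth strongly convex functions with condition number arbitrarily close to one. Q-superlinear convergence already fails in dimension two. We then classify all rank-one secant rules that depend only on the input of the current secant pair. For $n\ge3$, such a rule is locally convergent if and only if it is Broyden's rule for some fixed inner product. Finally, we show that a randomized one-column update that gives up exact fitting converges superlinearly with high probability.

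**Index Terms:** Quasi-Newton Methods, Optimization Theory, Sparse Updates.

## I. Introduction

Many learning problems reduce to a nonlinear equation $F(x)=0$. The map $F$ may be the gradient of a loss, the vector field of a game, or the fixed-point residual of an implicit network [1]. Its Jacobian is often too expensive to compute at every iteration. Quasi-Newton methods replace it with a linear model, which is corrected after each step to reproduce the observed change in $F$.

Broyden's method [2] makes the smallest such correction in Frobenius norm. When started near a regular root with a good Jacobian estimate, it converges superlinearly [3]. Its correction generally changes every entry of the model.

The column-updating method (CUM) [4] and the inverse column-updating method (ICUM) [5] are cheaper alternatives that fit the same observation by changing a single column. Both have performed well on large systems, but their theory is much weaker. Beyond dimension two, their local convergence theorems require periodic restarts [6], [7].

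In this paper, we address the questions that this theory leaves open. Do CUM and ICUM converge locally without restarts? When they converge, is the rate Q-superlinear? Would another choice of column, or a larger set of trainable columns, restore Broyden's guarantee?

Exhibiting an unstable sequence of updates does not answer these questions. The method chooses its own steps, and on a linear system it terminates within $2n$ of them unless it breaks down [8]. A counterexample must sustain the instability using a nonlinearity that vanishes at the root. Our main contributions are as follows.

- We settle the first two questions in every dimension. CUM and ICUM are locally convergent exactly when $n\le2$, and locally Q-superlinearly convergent only when $n=1$.
- We prove a converse to the convergence theorem for Broyden's method. For $n\ge3$, the least-change rules are the only locally convergent memoryless rank-one secant rules. Freezing even one column per step destroys the guarantee.
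- We show that history-dependent threshold pivoting does not help when $n\ge4$, whereas a random column of Broyden's correction gives superlinear convergence with high probability.

## II. Previous Research

**Research on Least-Change Updates.** Broyden, Dennis and Moré [3] prove local convergence from *bounded deterioration*, a bound on the growth of the matrix error in one step. Gay [8] proves $2n$-step termination of rank-one secant methods on linear systems. Lin, Ye and Zhang [9] give explicit superlinear rates for Broyden's methods. Jiang, Jin and Mokhtari [10] treat curvature estimation as an online learning problem.

**Research on Column Updates.** Martínez [4] introduces CUM and proves local convergence of a restarted version. Martínez and Zambaldi [5] introduce ICUM. The closest earlier work is by Lopes and Martínez [6]. For ICUM, they prove an R-superlinear rate when convergence is assumed, local convergence with restarts, and local convergence without restarts for $n=2$. The survey [7] reviews both methods and the gap in their theory. The greedy and random methods of [11] also change one column, but they evaluate that column of the true Jacobian.

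To our knowledge, no earlier result decides local convergence without restarts for $n\ge3$. Our proofs use two classical ideas. Prescribing the iterates and then interpolating an objective is familiar from nonconvex counterexamples such as [12]. Our geometric lemma is related to the Blaschke–Kakutani characterization of Euclidean spaces by contractive projections [13]. That theorem does not apply directly, because the iteration generates only certain products of projections. We instead adapt the usual proof of the fundamental theorem of affine geometry.

## III. Problem Setup

A root $x^*$ of $F:\mathbb R^n\to\mathbb R^n$ is *regular* if $F'$ is Lipschitz near $x^*$ and $J=F'(x^*)$ is invertible. A *rule* is a map $v:\mathbb R^n\setminus\{0\}\to\mathbb R^n$ satisfying, for some $\kappa<\infty$,

$$
v(s)^\top s=1,\qquad v(ts)=v(s)/t\quad(t\ne0),\qquad \|v(s)\|\,\|s\|\le\kappa. \tag{1}
$$

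No continuity or measurability is assumed. Write $s_k=x_{k+1}-x_k$ and $y_k=F(x_{k+1})-F(x_k)$. Each rule defines a *direct* method,

$$
B_ks_k=-F(x_k),\qquad B_{k+1}=B_k+(y_k-B_ks_k)\,v(s_k)^\top, \tag{2}
$$

and an *inverse* method,

$$
s_k=-H_kF(x_k),\qquad H_{k+1}=H_k+(s_k-H_ky_k)\,v(y_k)^\top. \tag{3}
$$

A run stops when $F(x_k)=0$. It *fails* if, before that, $B_k$ is singular in (2) or $y_k=0$ in (3). The method is *locally convergent at $x^*$* if every run started sufficiently close to $(x^*,J)$, respectively $(x^*,J^{-1})$, avoids failure and converges to $x^*$. It is *locally convergent* if this holds at every regular root of every $F$. Convergence is *Q-superlinear* if $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$.

Fix any $\delta\in(0,1)$. Our counterexamples have $F=\nabla f$, where $f$ belongs to the class $\mathcal F_\delta$ of $C^\infty$ functions on $\mathbb R^n$ such that

$$
\nabla f(0)=0,\quad \nabla^2f(0)=I,\quad \sup_x\|\nabla^2f(x)-I\|\le\delta,\quad \nabla^2 f\text{ is }\delta\text{-Lipschitz}.
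$$

**Note:** Unmarked norms are Euclidean or spectral, and $e_j$ is a coordinate vector. The matrix $P_s=I-s\,v(s)^\top$ projects along $s$ onto the hyperplane $N_s=v(s)^\perp$. Both $P_s$ and $N_s$ depend only on the line $\mathbb Rs$.

## IV. Column Updating vs Least-Change Updating

In this section, we first define the two kinds of rules and follow a rank-one error on the equation $x=0$. We then join these short linear runs into runs on one smooth function, which settles the questions about CUM and ICUM. Finally, we classify all rules.

**Update Rule A (Column Updating).** Set $v(s)=e_j/s_j$, where the *pivot* $j$ is the first index maximizing $|s_j|$. The direct method is CUM and the inverse method is ICUM.

**Update Rule B (Least-Change Updating).** Set $v(s)=Ws/(s^\top Ws)$ for a fixed symmetric positive definite $W$. The choice $W=I$ gives Broyden's "good" and "bad" methods.

**Remark IV.1.** The bound in (1) excludes no locally convergent method. Suppose that $\|s\|=1$ and $\rho=\|v(s)\|$ is large, and put $a=v(s)/\rho$. On $F(x)=x$, start with the matrix $I+as^\top/(\rho-1/\rho)$ at a point whose step is a small multiple of $s$. The next point is a nonzero multiple of $a$, and the next matrix annihilates $a$, so the run fails.

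For a fixed $a\ne0$, define linear maps on $a^\perp$ by

$$
T_sb=P_a^\top P_s^\top b. \tag{4}
$$

The following lemma shows how the iteration applies these maps.

**Lemma IV.2.** *Let $F(x)=x$, $b^\top a=0$ and $b^\top s\ne0$. Start either method with the matrix $I+ab^\top$, at the point $z_0$ whose step is $s$. Put*

$$
\beta=-(b^\top s)\,(v(s)^\top a).
$$

*If $\beta=-1$, the run fails at its next point $z_1\ne0$. Otherwise it reaches $0$ in two or three steps, through distinct points, and ends with the matrix $I+a(T_sb)^\top$.*

*Proof.* Since $y_k=s_k$, each update multiplies the matrix error on the right by $P_{s_k}$. Using $(I+ab^\top)^{-1}=I-ab^\top$, we obtain

$$
z_1=\mp(b^\top s)a,\qquad z_0=z_1-s,
$$

with the upper sign for the direct method. Note that $z_0\notin\mathbb Ra$. The next matrix is $I+a(P_s^\top b)^\top$, and it maps $a$ to $(1+\beta)a$. If $\beta=-1$, the direct matrix is singular and the inverse step is zero. Otherwise the next step is a nonzero multiple of $a$, and it reaches

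$$
z_2=\frac{\beta}{1+\beta}\,z_1\ \ \text{(direct)},\qquad z_2=-\beta z_1\ \ \text{(inverse)}. \tag{5}
$$

The matrix is now $I+a(T_sb)^\top$, which fixes $a$. If $z_2\ne0$, one more step reaches $0$ and leaves the matrix unchanged. ∎

We call this run a *round*. Scaling $s$ scales the points of a round and preserves its matrices. A *schedule* is a sequence of rounds with a common $a$, each starting from the vector $b$ left by its predecessor. It is either infinite with no failure, or finite with a failure in its last round only.

We lay out countably many schedules one round at a time, as $R_1,R_2,\dots$, preserving the order within each schedule. Each nonzero point $z$ of a round receives a closed ball $U_z$ with $z$ in its interior. The balls are disjoint and omit the origin. Given $\eta_i>0$, the round $R_i$ is *admissible* if its first point has norm at most $\eta_i$ and its points avoid all earlier balls. Every round becomes admissible when scaled down enough. The following lemma realizes all the schedules on one function.

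**Lemma IV.3.** *The bounds $\eta_i$ can be chosen, each before $R_i$ is selected, so that the following holds whenever all rounds are admissible. There is an $f\in\mathcal F_\delta$ such that every schedule corresponds to a run on $\nabla f$ with these properties:*

1. *The run has one iterate $x_z$ for each nonzero point $z$ of the schedule, in the same order.*
2. *If $z$ belongs to $R_i$, then $\|x_z-z\|\le2^{-i}\|z\|$, and the matrices at $x_z$ and $z$ differ by at most $2^{-i}$.*
3. *The run fails exactly when the schedule does. An inverse run then has a zero step at a point with nonzero gradient.*

Appendix A.1 contains the proof. Lemma IV.3 shows that an arbitrarily small nonlinearity can relaunch the iteration in any direction while preserving its accumulated error. The following theorem applies this to Rule A.

**Theorem IV.4.** *In each of the cases (a)–(c), there are a function $f\in\mathcal F_\delta$ and a sequence of initial pairs tending to $(0,I)$ whose runs on $\nabla f$ all behave as stated.*

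*(a) For $n\ge3$, CUM is defined for all $k$ and $\limsup_k\|x_k\|=\infty$.*

*(b) For $n\ge3$, ICUM stalls at a point with nonzero gradient.*

*(c) For $n\ge2$ and either method, $x_k\to0$ but $\limsup_k\|x_{k+1}\|/\|x_k\|>0$.*

*For $n\le2$, both methods are locally convergent.*

*Proof.* Vectors are padded with zeros in higher dimensions. In each case we build one schedule for every $\varepsilon\in\{1,\frac12,\frac13,\dots\}$, with first point of norm at most $\varepsilon$, and apply Lemma IV.3.

For (a) and (b), take $a=(2,2,3)$ and start from $b=\varepsilon(3,3,-4)$. Steps along $a$ have pivot 3, so they leave $b_1,b_2$ unchanged and restore $b_3=-\frac23(b_1+b_2)$. When $0<b_1\le b_2$, use $s\parallel(3,-2,2)$. Its pivot is 1, so $b_1$ is replaced by

$$
b_1'=\frac{2b_2-2b_3}{3}=\frac{4b_1+10b_2}{9}>\frac{10}{9}\,b_2. \tag{6}
$$

Here $\beta=2(b_1'-b_1)>0$, so $b^\top s\ne0$ and the round does not fail. When $0<b_2<b_1$, use $s\parallel(-2,3,2)$ in the same way. After finitely many rounds, $b_1>1$.

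Now consider $s=\lambda(a+\tau e_1)$ with $\lambda>0$ and $0<\tau<1$. Its pivot is 3, so $T_sb=b$ and $\beta=-\tau b_1$. The choice $\tau=1/b_1$ proves (b).

For (a), use rounds of this last form forever. To select $R_i$, first take $\lambda$ so small that $z_0$ and $z_1$ meet the admissibility conditions for every $\tau\in(0,1)$. By (5), $\|z_2\|\to\infty$ as $\tau\uparrow1/b_1$. Take $\tau<1/b_1$ such that $z_2$ avoids all earlier balls and $\|z_2\|\ge i$. No round fails, and the resulting run is unbounded.

For (c), take $a=e_1$, $b=\varepsilon e_2$ and $s\parallel(2,1)$. Every pivot is 1, so $T_sb=b$ and $\beta=-\varepsilon/2$. Repeat this round at scales tending to zero. The ratio $\|z_1\|/\|z_0\|$ is the same positive number in every round, which proves (c).

The last assertion is known for ICUM [6], and we include the short argument. For $n=2$, applying $P_s^\top$ replaces the pivot entry of a vector by a number no larger in modulus than the other entry. For $n=1$, $P_s=0$. Thus $\|EP_s\|_{\max}\le\|E\|_{\max}$ in the entrywise maximum norm. Since

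$$
B_{k+1}-J=(B_k-J)P_{s_k}+(y_k-Js_k)v(s_k)^\top,
$$

the matrix error grows by at most $C\max\{\|x_k-x^*\|,\|x_{k+1}-x^*\|\}$ per step near $x^*$. The same holds for $H_k-J^{-1}$. By [3], such a bound in any fixed matrix norm implies local linear convergence. ∎

For $n=1$, both methods are the classical secant method, which is Q-superlinear. Theorem IV.4 therefore answers the first two questions in every dimension.

**Remark IV.5.** If $F$ need not be a gradient, Theorem IV.4 also holds with the exact initialization $B_0=F'(x_0)$ or $H_0=F'(x_0)^{-1}$. In the first round of a schedule, $z_0\to-s$ and the other points tend to $0$ as $\varepsilon\to0$. We may therefore fix $s$, the ball $U_{z_0}$ and its cutoff $\chi$ from Appendix A.1 before choosing $\varepsilon$. Add $\chi(x)(M-I)(x-x_0)$ to $\nabla f$, where $M=B_0$ or $M=H_0^{-1}$. This gives $F'(x_0)=M$ and changes no value at an iterate. For sufficiently small $\varepsilon$ and tolerances, these terms sum to a smooth map with arbitrarily small $C^2$ norm.

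The growth in (6) is not special to Rule A, as the following lemma shows.

**Lemma IV.6.** *Let $n\ge3$. If, for every $a\ne0$, the maps (4) generate a bounded semigroup on $a^\perp$, then $v$ is a least-change rule.*

Appendix A.2 contains the proof. Together with Lemma IV.3, it gives the classification.

**Theorem IV.7.** *Let $n\ge3$, and consider the direct or the inverse method of any rule $v$. The following are equivalent.*

1. *The method is locally convergent.*
2. *The method is locally convergent at $0$ on $\nabla f$, for every $f\in\mathcal F_\delta$.*
3. *The rule $v$ is a least-change rule.*

*Proof.* The implication (1)⇒(2) is immediate. For (3)⇒(1), the substitution $x\mapsto W^{1/2}x$ turns the direct method into Broyden's good method. The substitution $F\mapsto W^{1/2}F$ turns the inverse method into Broyden's bad method. Both converge locally and Q-superlinearly at every regular root [3].

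Suppose that (3) is false. By Lemma IV.6, there are a unit vector $a$ and a vector $\bar b\in a^\perp$ with an unbounded orbit. Take a nonzero $b=T_{s_m}\cdots T_{s_1}\bar b$, omitting every factor that fixes the vector to which it is applied. Put

$$
s=a+\frac{b}{2\kappa\|b\|}.
$$

Since $\|s\|\ge1$, (1) gives $v(s)^\top a\ge\frac12$. The round with data $(a,b,s)$ therefore has $|\beta|\ge\|b\|/(4\kappa)$.

Now start from $-\bar b/\beta$ and use the directions $s_1,\dots,s_m,s$. By linearity, the last round fails unless an earlier one has failed. In either case we obtain a finite schedule. Its initial error tends to zero as $\|b\|\to\infty$. Applying Lemma IV.3 to a sequence of these schedules, at scales tending to zero, contradicts (2). ∎

The following corollary shows that adding trainable columns does not help.

**Corollary IV.8.** *Let $n\ge3$. If every $v(s)$ has a zero coordinate, so that each update freezes at least one column, then neither method is locally convergent.*

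*Proof.* For a least-change rule and $s=W^{-1}(1,\dots,1)^\top$, the vector $v(s)$ has no zero coordinate. ∎

## V. Implications on Practical Solvers

In this section, we examine two natural repairs. We first let the pivot depend on the history, and then relax the requirement of exact fitting.

### A. History-Dependent Pivoting

Fix $\theta\in(0,1]$. A *threshold strategy* chooses the pivot $j$ as any deterministic function of $s_0,\dots,s_k$, subject to $|(s_k)_j|\ge\theta\|s_k\|_\infty$. The inverse version uses $y_0,\dots,y_k$ instead. One example is to update the least recently used column among those that pass the threshold.

**Proposition V.1.** *For $n\ge4$ and every threshold strategy, direct or inverse, there is an $f\in\mathcal F_\delta$ on whose gradient the method is not locally convergent.*

*Proof.* Lemma IV.3 still applies, as noted at the end of its proof. Take $a=e_4$ and $b=\varepsilon(1,1,1,0)$. In each round, use

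$$
s\parallel(1/b_1,\,1/b_2,\,1/b_3,\,0).
$$

The pivot $j$ lies in $\{1,2,3\}$, so $\beta=0$ and $b_j$ is replaced by $-2b_j$. Thus $|b_1b_2b_3|$ doubles under every strategy, and eventually some $|b_i|>1/\theta$. Now use $s\parallel e_4+e_i/b_i$. The threshold forces pivot 4, which gives $\beta=-1$. Apply Lemma IV.3 with $\varepsilon\to0$. ∎

### B. A Randomized One-Column Algorithm

Exact fitting forces one column to absorb the errors of all the frozen columns. Algorithm 1 instead gives that column only its share of Broyden's correction. It needs one evaluation of $F$ per step and no restarts.

> **Algorithm 1: Random-Column Update**
>
> **Input:** $x_0$, $B_0$. While $F(x_k)\ne0$:
>
> 1. Solve $B_ks_k=-F(x_k)$ and set $x_{k+1}=x_k+s_k$.
> 2. Draw $j$ uniformly from $\{1,\dots,n\}$, independently of the past.
> 3. Set $B_{k+1}=B_k+(y_k-B_ks_k)\,(s_k)_j\,e_j^\top/\|s_k\|^2$.

**Proposition V.2.** *Let $x^*$ be a regular root and $p\in(0,1)$. From every pair sufficiently close to $(x^*,J)$, Algorithm 1 is well defined and converges Q-superlinearly with probability at least $1-p$.*

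*Proof.* We take expectations in the Frobenius-norm argument of [3]. After a translation and multiplication of $F$ and $B_k$ by $J^{-1}$, we may assume $x^*=0$ and $J=I$. Let $\ell$ be a Lipschitz constant of $F'$ on a ball around $0$ containing $x_0$, and assume $\ell\|x_0\|\le\frac14$.

Put $E_k=B_k-I$, and let $\tau$ be the first $k$ with $\|E_k\|_F>\frac14$. If the run reaches the root, keep $E_k$ constant afterwards and take all later summands below to be zero. For $k<\tau$,

$$
\|x_{k+1}\|\le\tfrac43\left(\tfrac14+\tfrac\ell2\|x_k\|\right)\|x_k\|\le\tfrac12\|x_k\|.
$$

Set $u_k=s_k/\|s_k\|$ and $r_k=(y_k-s_k)/\|s_k\|$, so that $\|r_k\|\le\ell2^{-k}\|x_0\|$. The update is $E_{k+1}=E_k-(E_ku_k-r_k)(u_k)_je_j^\top$. Averaging over $j$ gives

$$
\mathbb E_j\|E_{k+1}\|_F^2=\|E_k\|_F^2-\frac{\|E_ku_k\|^2-\|r_k\|^2}{n}.
$$

Hence, for every $k$,

$$
\mathbb E\|E_{k\wedge\tau}\|_F^2+\frac1n\,\mathbb E\sum_{i<k\wedge\tau}\|E_iu_i\|^2\le\Delta:=\|E_0\|_F^2+\frac{4\ell^2\|x_0\|^2}{3n}.
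$$

It follows that $\Pr(\tau<\infty)\le16\Delta$, which is at most $p$ for sufficiently close initial pairs. On $\{\tau=\infty\}$, we have $E_ku_k\to0$ almost surely. Therefore $F(x_{k+1})=(r_k-E_ku_k)\|s_k\|=o(\|x_k\|)$, and so $\|x_{k+1}\|=o(\|x_k\|)$. ∎

## VI. Conclusion

In this work, we showed that CUM and ICUM are locally convergent without restarts only in dimensions one and two, and that their Q-superlinear convergence fails from dimension two. From dimension three, local convergence characterizes the least-change rules among all memoryless rank-one secant rules. A randomized one-column update can still converge superlinearly if it gives up exact fitting. Our counterexamples are worst-case constructions in exact arithmetic, and they are smooth but not analytic. They do not decide the behavior on analytic systems or from typical starting points.

## Appendix A

### A.1. Proof of Lemma IV.3

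A *formal run* is a sequence of triples $(x_k,g_k,A_k)$ satisfying (2) or (3), with $g_k$ in place of $F(x_k)$ and $A_k$ as the matrix. A round is a formal run with $g_k=x_k$. For a vector $c$ and an invertible matrix $L$, define

$$
\Phi_{c,L}(x,g,A)=
\begin{cases}
(x+c,\ Lg,\ LA)&\text{(direct)},\\
(Lx+c,\ g,\ LA)&\text{(inverse)}.
\end{cases}
$$

These maps form a group. They preserve the arguments of $v$, so they take formal runs to formal runs. They also preserve singularity of $A$, the condition $g\ne0$, and, in the inverse case, the equation $Ag=0$.

**Joining two rounds.** Suppose that a round takes its last step from $(w,w,A)$ to $(0,0,A)$, so $Aw=w$. Let the next round of its schedule start at $(z,z,A)$. We replace the value $0$ returned at the landing point by a small vector $g$.

In the direct case, put $q=v(-w)$. The new matrix is $A+gq^\top$. Choose

$$
g=\frac{z}{1-q^\top A^{-1}z},\qquad L=I+gq^\top A^{-1},\qquad c=-z.
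$$

Then $Lz=g$ and $LA=A+gq^\top$.

In the inverse case, choose $g=z$ and put $q=v(z-w)$. The new matrix is $A-Azq^\top$. Choose

$$
L=I-Azq^\top A^{-1},\qquad c=-Lz.
$$

In both cases the new triple is exactly $\Phi_{c,L}(z,z,A)$. By (1), $q$ stays bounded as $z\to0$, so $\Phi_{c,L}$ tends to the identity.

**Joining a schedule.** Write one schedule as $S_0,S_1,\dots$, and let $\Phi_m$ join $S_{m-1}$ to $S_m$. After the landing triples are omitted, the concatenation

$$
S_0,\quad \Phi_1S_1,\quad \Phi_1\Phi_2S_2,\quad\dots
$$

is a formal run.

When $S_m$ is selected, we assign it a compact neighborhood $\mathcal N_m$ of the identity, specified below. We require all products $\Phi_{m+1}\cdots\Phi_l$ to lie in its interior. A new round $R_i$ extends only finitely many such products. We choose $\eta_i$ so small that they all remain in their interiors and that their parameters $(c,L)$ move by at most $2^{-i}$.

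The products $\Psi_m=\Phi_{m+1}\Phi_{m+2}\cdots$ then converge in $\mathcal N_m$. Applying $\Psi_0^{-1}$ to the concatenation gives a formal run in which $S_m$ appears as $\Psi_m^{-1}S_m$. Write $(x_z,g_z)$ for the point and value that replace $(z,z)$.

**Interpolation.** For each $z$, fix a smooth cutoff $\chi_z$ supported in $U_z$ and equal to one near $z$. Define

$$
f(x)=\tfrac12\|x\|^2+\sum_z\chi_z(x)\,(g_z-x_z)^\top(x-z).
$$

We take the neighborhood assigned to $R_i$ so small that three conditions hold for each of its elements:

- Property 2 of the lemma holds for $R_i$.
- For each nonzero point $z$ of $R_i$, we have $\chi_z=1$ near $x_z$.
- The terms contributed by $R_i$ have total $C^{i+2}$ norm at most $\delta2^{-i}$, with derivatives measured in operator norm.

The series converges in every $C^k$ norm, and each term vanishes near $0$. Thus $f\in\mathcal F_\delta$. The balls are disjoint, so $\nabla f(x_z)=g_z$. Every one of the formal runs is therefore an actual run on $\nabla f$, with properties 1–3.

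The proof also applies to threshold strategies. Their update vectors satisfy the bound in (1). Their inputs, $s_k$ in the direct case and $y_k$ in the inverse case, are unchanged by every $\Phi_{c,L}$. Later choices therefore cannot alter an earlier pivot. ∎

### A.2. Proof of Lemma IV.6

The spaces $a^\perp$ and $N_a$ are dual under the usual pairing, and $T_s$ is the adjoint of $P_aP_s|_{N_a}$. Hence the hypothesis says that the maps $P_aP_s$ generate a bounded semigroup on $N_a$. This property is invariant under linear changes of coordinates, with $v$ treated as a covector. It also passes to the restriction of the rule to a subspace. Steps 1–4 assume $n=3$.

**Step 1: Most planes have a pole.** Call a plane $\Pi$ through the origin *regular* if all $N_s$ with $s\in\Pi\setminus\{0\}$ contain a common line, its *pole*. The pole is unique. Indeed, for nonzero $a\in\Pi$ and $u\in\Pi\cap N_a$, we have $N_u\ne N_a$ because $u\notin N_u$.

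We claim that all but countably many planes containing a given $a\ne0$ are regular. Define $\nu(b)=\sup_T\|Tb\|$ on $a^\perp$, where $T$ ranges over all products of the maps $T_s$, including the identity. This is a norm, and $\nu(T_sb)\le\nu(b)$. A norm on a plane is differentiable outside countably many lines through the origin.

Suppose that $\nu$ is differentiable at $b_0\ne0$, and represent its derivative by a nonzero $c\in N_a$. For $s\in b_0^\perp\setminus\mathbb Ra$, we have $T_sb_0=b_0$. The nonnegative function $\nu(b)-\nu(T_sb)$ thus has zero derivative at $b_0$. This means that

$$
0=c^\top(b-T_sb)=(b^\top s)\,(v(s)^\top c)\qquad\text{for all }b\in a^\perp.
$$

Hence $c\in N_s$, so $b_0^\perp$ is regular. This proves the claim.

We also need the following fact:

$$
\text{A dense family of planes containing }a\text{ cannot have a common pole.} \tag{7}
$$

If a unit vector $c$ spanned that pole, the planes would contain unit vectors $s$ arbitrarily close to $c$. But $1=v(s)^\top(s-c)\le\kappa\|s-c\|$.

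**Step 2: Distinct directions have distinct hyperplanes.** Suppose that $N_a=N_{a'}=N$ for independent $a,a'$. Rescale $a'$ so that $v(a)=v(a')=w$, and put $e=a'-a\in N$.

Let $D$ be the set of one-dimensional subspaces $u\ne\mathbb Re$ of $N$ for which $\mathbb Ra+u$ and $\mathbb Ra'+u$ are both regular. By Step 1, $D$ omits only countably many directions. For $u\in D$, both planes have the pole $\gamma(u)=N\cap N_u$.

For distinct $u,u'\in D$, the affine lines $a+u$ and $a'+u'$ meet at a point $s$ of the plane $w^\top s=1$. The hyperplane $N_s$ contains $\gamma(u)$ and $\gamma(u')$. If these differ, then $N_s=N$, so $v(s)=w$ and $\|s\|\le\kappa/\|w\|$.

However, $\|s\|\to\infty$ when $u$ and $u'$ approach a common direction other than $\mathbb Re$. Each such direction therefore has a neighborhood on whose intersection with $D$ the map $\gamma$ is constant. These directions form a connected set in which $D$ is dense. Thus $\gamma$ is constant on $D$, contradicting (7).

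**Step 3: The rule comes from a matrix.** A regular plane does not contain its pole, since $c\notin N_c$. Choose coordinates in which $\{s_3=0\}$ is regular with pole $\mathbb Re_3$.

If $s_3\ne0$, then $e_3\notin N_s$. Otherwise, take any regular plane containing $s$, and a nonzero vector $u$ in it with $u_3=0$. By Step 2, its pole would be $N_s\cap N_u=\mathbb Re_3$, contradicting (7). We can therefore write

$$
v(x,1)\parallel(\varphi(x),1),\qquad v(h,0)\parallel(\psi(h),0)
$$

for $x,h\in\mathbb R^2$ with $h\ne0$. By Step 2, $\varphi$ is injective and $\psi$ takes independent vectors to independent vectors.

Call the affine line $x+\mathbb Rh$ regular if the plane spanned by $(x,1)$ and $(h,0)$ is regular. The values of $v$ on that plane annihilate its pole, so they lie in the span of $(\varphi(x),1)$ and $(\psi(h),0)$. Hence all increments of $\varphi$ along the line lie in $\mathbb R\psi(h)$. By Step 1, only countably many lines through a given point, or in a given direction, are irregular.

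Consider a nondegenerate parallelogram $x,z,z+w,x+w$ with regular sides. The vector

$$
\varphi(z+w)-\varphi(z)-\varphi(x+w)+\varphi(x)
$$

lies in both $\mathbb R\psi(w)$ and $\mathbb R\psi(z-x)$, so it is zero.

Now fix $x$ and $h$, and choose another point $z$ joined to both $x$ and $x+h$ by regular lines. For $w$ outside a countable union of lines, the parallelograms obtained by translating these two segments by $w$ are nondegenerate and have regular sides. Consequently,

$$
\varphi(x+w+h)-\varphi(x+w)=\varphi(x+h)-\varphi(x)\qquad\text{for almost every }w.
$$

This holds for every $x$, and two sets of full measure intersect. Therefore $\Lambda(h)=\varphi(x+h)-\varphi(x)$ is independent of $x$. The map $\Lambda$ is additive, and $\Lambda(h)$ is a nonzero multiple of $\psi(h)$ for $h\ne0$.

Write $\Lambda(th)=\sigma_h(t)\Lambda(h)$. Comparing $h$, $h'$ and $h+h'$ for independent $h,h'$ shows that $\sigma_h=\sigma$ does not depend on $h$. The function $\sigma$ is additive and multiplicative, with $\sigma(1)=1$. It fixes the rationals and preserves order, since it maps squares to squares. It is therefore the identity, and $\Lambda$ is linear and invertible.

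The invertible linear map $W(h,t)=(\Lambda h+t\varphi(0),\,t)$ now satisfies $v(s)\parallel Ws$ for every $s\ne0$. By (1), $s^\top Ws$ does not vanish for $s\ne0$. After a change of sign if necessary,

$$
v(s)=\frac{Ws}{s^\top Ws},\qquad W+W^\top\succ0.
$$

**Step 4: The matrix is symmetric.** Choose coordinates in which $W=I+K$ with $K$ antisymmetric. If $K\ne0$, take a plane $N$ on which the bilinear form of $K$ is nonzero. Since $W$ is invertible, $N=N_a$ for some $a$. For $x\in N$ and a unit vector $u\in N$,

$$
P_aP_ux=P_ux=x-u\,(u+\mu Ru)^\top x,
$$

where $R$ is a quarter turn of $N$ and $\mu\ne0$ is a constant. This projection has norm $\sqrt{1+\mu^2}>1$ on $N$. The family of these projections is invariant under conjugation by rotations, so every vector of $N$ is stretched by that factor for a suitable $u$. Repeating this contradicts boundedness. Thus $K=0$.

**Step 5: Higher dimensions.** By Steps 1–4, every three-dimensional subspace has an inner product for which $x\in N_s$ means that $x$ is orthogonal to $s$. On a plane, the orthogonality relation determines the inner product up to a positive factor.

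Fix $e\ne0$, and normalize the inner products of the three-dimensional subspaces containing $e$ so that $e$ has length one. They assign a consistent length to every $x$, since they agree on the span of $e$ and $x$. Any two vectors lie in one such subspace, so this length is a norm satisfying the parallelogram law. It therefore comes from an inner product $s^\top Wx$ on $\mathbb R^n$. Then $N_s=(Ws)^\perp$ for every $s$, and (1) gives Rule B. ∎
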